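# On the existence of a critical allowable fraction in the optimal rescue of a harvested population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider, on an interval, the optimal control problem of Chekroun and Liu, in which a harvested population obeying a Kolmogorov-Petrovsky-Piskunov equation is restocked from a reserve. The release rate is capped in proportion to an allowable fraction $\alpha$ of the reserve. Their computations exhibit a critical fraction separating extinction from survival, and we ask whether such a fraction must exist. It need not. Above an explicit value $\alpha_0$, the set of fractions for which the optimal control saves the population can approximate any compact set, so that a larger allowance may cause extinction. This holds for every diffusion coefficient, with a suitably fragmented habitat, a short operation, and a small control cost and harvesting threshold. In the same examples, the control computed from the one-mode Galerkin approximation keeps succeeding as $\alpha$ increases. Conversely, a critical fraction does exist when the operation starts below the survival threshold and diffusion is fast compared with both the growth of the population and the operation.

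## 1. Introduction

Releasing individuals from a protected stock is a common way to support a declining population. The simplest models are ordinary differential equations (ODEs) such as
$$\frac{dX}{dt}=rX-\nu X^2-\delta+u(t),$$
where $\delta$ is a harvest and $u$ a release rate; see [BGL08] for the optimal control of related augmentation models. When the harvest is sustainable, the uncontrolled equation has two positive equilibria. A release programme succeeds if it leaves the population above the lower one.

Chekroun and Liu [CL20] formulated a spatial version of this problem for the **Kolmogorov-Petrovsky-Piskunov harvesting (KPPH)** model of [RC07]. An overharvested population is restocked between a warning time $\tau$ and the time $T$ at which it would otherwise disappear. The releases minimize a quadratic tracking cost, under a cap proportional to the fraction $\alpha$ of a reserve that may be used. After $T$ the releases stop and the harvest returns to a sustainable level.

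The main ecological finding of [CL20] is numerical. A critical fraction $\underline\alpha$, obtained from a one-mode Galerkin approximation, separates failure from success for the partial differential equation (PDE). In this article we ask whether a critical fraction has to exist. *If the optimal plan saves the population for some allowance, does it still do so for a larger one?*

Sharp thresholds are well understood for bistable equations along increasing families of initial data [Zla06, DM10, Pol11]. For data that are not ordered, fragmentation can have non-monotone effects [AHR23, ADHR26]. Optimal releases have been characterized for scalar bistable ODEs [APSV19, NNV26]. These results do not decide our question, because it is the admissible sets that increase with $\alpha$, and the optimal controls need not do so. We know of no earlier result on it in either direction.

Theorem 2.1 shows that monotonicity can fail in an essentially arbitrary way. Fix the diffusion coefficient $D$, the mean growth rate, the crowding coefficient, the two harvesting intensities and the size of the reserve. Above an explicit value $\alpha_0$, any finite pattern of successes and failures is then produced by some habitat, for a short operation with a small control cost and a small harvesting threshold. For instance, the optimal plan may succeed for $0.40\le\alpha\le0.45$ and lead to extinction for every $\alpha\ge0.46$, while the plan computed from the one-mode ODE succeeds for every $\alpha\geq 0.40$.

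Theorem 2.2 goes in the opposite direction. If the operation starts below the survival threshold and $D\min(1,T-\tau)$ is large, then a critical fraction exists for the PDE. The required size does not depend on the arrangement of the habitat, the number of release sites or the control cost.

The first result rests on an overstocking effect for the heat equation, established in Sec. 3. When the release capacity is large and uneven, the optimal control can release more individuals in total than the target contains. This surplus tends to zero as the cap grows. A duality argument then shows that the resulting response curves generate a dense cone of continuous functions. In Sec. 4 we realize the elements of this cone by habitats. The passage from the heat equation to the KPPH model is carried out in Appendix A, and Theorem 2.2 is proved in Appendix B.

## 2. Optimal rescue of a harvested population

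### 2.1. The KPPH model

Let $\Omega=(0,1)$. All equations carry homogeneous Neumann conditions. We write $\bar f=\int_\Omega f\,dx$, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\|\cdot\|=\|\cdot\|_2$. The model is
$$\partial_ty=Dy_{xx}+\mu(x)y-\nu y^2-\delta\rho_\epsilon(y)+u(t,x).\tag{2.1}$$
The function $\rho_\epsilon\in C^1(\mathbb R)$ is nondecreasing, vanishes on $(-\infty,0]$ and equals $1$ on $[\epsilon,\infty)$. As in [CL20, Sec. 4], $\mu=m\chi_\Lambda$, and the habitat $\Lambda$ is a union of disjoint intervals $\Lambda_1,\dots,\Lambda_K$ of equal length. These are the release sites.

Throughout, we fix five positive constants: the mean growth rate $r=m|\Lambda|$, the coefficient $\nu$, the size $M$ of the reserve's population, and two intensities
$$\delta'<\frac{r^2}{4\nu}<\delta .$$
Let $X_-<X_+$ be the roots of $rX-\nu X^2=\delta'$. We set
$$\alpha_0=X_-/M$$
and assume $\alpha_0<1$.

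Let $a\in[r,m]$ be the largest eigenvalue of $D\partial_x^2+\mu$. Let $\phi>0$ be its eigenfunction with $\max\phi=1$, and put $\underline\phi=\min\phi$. In [RC07], $\epsilon/\underline\phi$ is the level separating significant from remnant populations, and the maximal sustainable intensity is bracketed by
$$\delta_1=\frac{a^2\underline\phi}{\nu(1+\underline\phi)^2},\qquad\delta_2=\frac{a^2}{4\nu}.$$

### 2.2. The rescue problem from [CL20]

Let $p_0\le m/\nu$ be the positive steady state without harvest or control. Dividing its equation by $p_0$ and integrating gives $\bar p_0\ge r/\nu$. The solution $y^0$ of (2.1) with $u=0$ and $y^0(0)=p_0$ is nonincreasing in time.

**Warning and extinction times.** The extinction time $T$ is the first time at which $\max y^0=\epsilon/\underline\phi$. The operation starts at a time $\tau\in(0,T)$, which corresponds to the warning level $P_c=\bar y^0(\tau)$.

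**Optimal control problem.** The target $p$ is the maximal steady state of (2.1) with $u=0$ and intensity $\delta'$. It is the decreasing limit of the solution issued from any constant $\ge m/\nu$.

For $\alpha\in(0,1]$, a control is admissible if it vanishes outside $\Lambda$, is independent of $x$ on each $\Lambda_j$, and satisfies
$$0\le u\le\frac{\alpha M}{|\Lambda|(T-\tau)} .$$
This is [CL20, (2.18) and (2.23)]. Given $\kappa>0$, one minimizes
$$J(u)=\frac12\int_\tau^T\|y-p\|^2dt+\frac\kappa2\int_\tau^T\|u\|^2dt,$$
where $y$ solves (2.1) with $y(\tau)=y^0(\tau)$. By comparison,
$$0\le y^0\le y\le m/\nu+mM/r .\tag{2.2}$$
Optimal controls exist [CL20, Remark 2.1]. We do not assume that they are unique.

We call *scenario* a choice of $D,m,(\Lambda_j),\rho_\epsilon,\tau,\kappa$ that meets the requirements of [CL20, Sec. 2.3]:
$$\delta'\le\delta_1,\qquad\delta>\delta_2,\qquad0<\tau<T<\infty,\qquad P_c>\epsilon/\underline\phi .$$
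The reserve enters only through $M$. We do not model its dynamics or impose the conditions for its safety from [CL20, Sec. 2.4].

**Outcome.** For $t>T$ we set $u=0$ and replace $\delta$ by $\delta'$. A control *rescues* the population if $y(t)\to p$ uniformly as $t\to\infty$. It *leads to extinction* if $\max y(t)\le\epsilon/\underline\phi$ for all large $t$.

**One-mode controls.** Let $e_1=\phi/\|\phi\|$. The one-mode Galerkin problem has the same admissible controls. It replaces $y$ by $\xi(t)e_1$ and projects (2.1), $y^0(\tau)$ and $p$ onto $e_1$. We call its minimizers *one-mode controls*. Their outcome is the one they produce in the PDE.

### 2.3. Main results

**Theorem 2.1.** *Let $S\subset(\alpha_0,1]$ be compact and nonempty, and let $O\supset S$ be relatively open in $(0,1]$. There is $m>r$ such that, for every $D>0$, one can find sites $\Lambda_1,\dots,\Lambda_K$ and a duration $h>0$ with the following property. For all $\epsilon,\kappa\in(0,h^3]$ and every $\rho_\epsilon$, the choice $\tau=T-h$ defines a scenario in which the following hold.*

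**Prescribed outcomes.**

*(i) If $\alpha\in S$, every optimal control rescues the population.*

*(ii) If $\alpha\in(0,1]\setminus O$, every optimal control leads to extinction.*

**Outcome of the reduced model.**

*(iii) If $\min S\le\alpha\le1$, every one-mode control rescues the population.*

For the values $r=1$, $\nu=0.2$, $\delta=1.432$, $\delta'=1.171$ and $M=5.1$ of Case II in [CL20], one finds $\alpha_0\approx0.367$. This gives the example in the Introduction.

**Theorem 2.2. Existence of a critical fraction.** *Let $m\ge r$ and $0<P<X_-$. There is $D_0$, depending only on $m$, $P$ and the five fixed constants, such that the following holds in every scenario with this value of $m$ and with*
$$P_c\le P,\qquad D\min(1,T-\tau)\ge D_0 .$$
*If $0<\alpha\le\tilde\alpha\le1$ and some optimal control for $\alpha$ rescues the population, then every optimal control for $\tilde\alpha$ does.*

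*Consequently, there is $\underline\alpha\in[0,1]$ such that all optimal controls rescue the population when $\alpha>\underline\alpha$, and none does when $\alpha<\underline\alpha$.*

**Remark 2.1.** In Theorem 2.1, $m$ does not depend on $D$, and the proof makes $P_c$ arbitrarily small. Hence the factor $\min(1,T-\tau)$ cannot be dropped from Theorem 2.2. The proof also makes $p$ and $\phi$ arbitrarily close to constants. The share of the target's energy carried by the first mode, which motivates the reduction in [CL20], can thus be arbitrarily close to $100\%$ without a critical fraction existing.

**Remark 2.2.** The habitats of Theorem 2.1 are finely fragmented, and we give no lower bound on the margins by which the outcomes are decided. The constant $D_0$ comes from a compactness argument. Neither theorem covers, or contradicts, the particular computations of [CL20].

### 2.4. Survival and extinction in nearly homogeneous environments

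A sequence of models with $m$ fixed is called *nearly homogeneous* if $\limsup\epsilon_n<X_-$ and one of the following holds:

- $D$ is fixed and $\mu_n\rightharpoonup r$ in $L^2(\Omega)$;
- $D_n\to\infty$.

We often omit the index $n$. The letters $c$ and $C$ denote positive constants independent of $n$.

**Lemma 2.1.** *Along a nearly homogeneous sequence, the following hold.*

*(i) $a\to r$, and $\phi\to1$ and $p\to X_+$ uniformly. In particular $\delta_1,\delta_2\to r^2/(4\nu)$.*

*(ii) For large $n$, $T$ is finite and $\max y^0(t)\ge\epsilon+c(T-t)$ on $[0,T]$.*

*(iii) Suppose that the states $y_n(T)\geq0$ are uniformly bounded and converge weakly to a constant $X$. For large $n$, the outcome is rescue if $X>X_-$ and extinction if $X<X_-$.*

*Proof.* We have $\|\phi''\|_\infty\le m/D$ and $a\bar\phi=\overline{\mu\phi}$. If $D\to\infty$, this gives $\phi\to1$ and $a\to r$. If $D$ is fixed, every limit point $(a_*,\phi_*)$ in $\mathbb R\times C^1$ satisfies $D\phi_*''+r\phi_*=a_*\phi_*$, with $\phi_*\ge0$ and $\max\phi_*=1$. Integrating gives $a_*=r$, and then $\phi_*=1$.

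Consider (2.1) with $u=0$ and intensity $\gamma\in\{\delta,\delta'\}$. For $Y\geq 0$, the function $Y(t)\phi(x)$ is
$$\begin{aligned}&\text{a subsolution if }\ \dot Y\le aY-\nu Y^2-\gamma/\underline\phi,\\&\text{a supersolution if }\ \dot Y\ge aY-\nu\underline\phi Y^2-\gamma\ \text{ and }\ Y\ge\epsilon/\underline\phi .\end{aligned}\tag{2.3}$$
For $\gamma=\delta$ and large $n$, the second polynomial is everywhere at most $-2c$. Start at time $t$ from $Y=\max y^0(t)/\underline\phi$ and let $\dot Y=-2c$. This gives $2c\underline\phi\,(T-t)\le\max y^0(t)-\epsilon$, and (ii) follows.

For $\gamma=\delta'$, both polynomials tend to $\nu(Y-X_-)(X_+-Y)$. Fix $\sigma>0$. By (2.3), a bounded solution that is everywhere at least $X_-+\sigma$ at some time eventually stays within $o(1)$ of $X_+$. Applied to the solution issued from $m/\nu$, this gives $p\to X_+$.

For any such solution, the difference $e=y-p$ eventually solves
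$$e_t=De_{xx}+(\mu-\nu(y+p))e .$$
Since $2\nu X_+>r$, we have $\nu(y+p)\ge a+c$. Comparison with multiples of $e^{-ct}\phi$ gives $y\to p$.

Suppose instead that $y\le X_--\sigma$ at some time. For large $n$, the supersolution issued from $Y=\max(X_--\sigma,\epsilon)/\underline\phi$ reaches $Y=\epsilon/\underline\phi$ in finite time, and can be kept constant afterwards. The outcome is extinction.

Finally, under the assumptions of (iii),
$$y_n(T+t_0)=e^{t_0D\partial_x^2}y_n(T)+O(t_0)$$
uniformly. For fixed $t_0>0$, the first term tends uniformly to $X$. For small $t_0$ we are therefore in one of the two situations just treated. ∎

## 3. Overstocking in the optimal control of the heat equation

### 3.1. A model problem

A *profile* is a nonnegative function $\theta\in L^\infty(\Omega)$. It represents the local release capacity. Let $\mathcal H=L^2((0,1)\times\Omega)$, and consider
$$\min\|w-1\|_{\mathcal H}\quad\text{subject to}\quad w_s=w_{xx}+v,\quad w(0)=0,\quad0\le v(s,x)\le\theta(x).\tag{3.1}$$
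The admissible states form a closed bounded convex subset of $\mathcal H$, so there is a unique optimal state $w_\theta$. We define the **excess**
$$\mathcal E(\theta)=\bar w_\theta(1)-1=\iint v\,dx\,ds-1 .$$
For a constant profile $\lambda$, every admissible state satisfies $w\le\lambda s$. Hence $w_\lambda=\min(\lambda s,1)$ and
$$\mathcal E(\lambda)=-(1-\lambda)_+ .\tag{3.2}$$

If $W$ is the projection of $1$ onto a closed convex set $\mathcal W\ni0$ of $\mathcal H$, then
$$\|w-W\|_{\mathcal H}^2\le\|w-1\|_{\mathcal H}^2-\|W-1\|_{\mathcal H}^2\qquad\text{for }w\in\mathcal W .$$
For a sequence of such sets, it follows that
$$\operatorname{dist}(w_n,\mathcal W_n)\to0\ \text{ and }\ \|w_n-1\|_{\mathcal H}\le\|W_n-1\|_{\mathcal H}+o(1)\quad\Longrightarrow\quad\|w_n-W_n\|_{\mathcal H}\to0 .\tag{3.3}$$
In particular, $\alpha\mapsto w_{\alpha\theta}$ is continuous from $[0,\infty)$ to $\mathcal H$. For bounded $\alpha$ the means $\bar w_{\alpha\theta}$ are equi-Lipschitz in $s$, so $\alpha\mapsto\mathcal E(\alpha\theta)$ is continuous too.

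Let $A=-\partial_x^2$ with Neumann conditions, and let $z=1-w_\theta$. Define the costate by
$$-q_s+Aq=z,\qquad q(1)=0 .$$
By convexity, optimality is equivalent to
$$v=\theta\ \text{ a.e. on }\{q>0\},\qquad v=0\ \text{ a.e. on }\{q<0\}.\tag{3.4}$$
Maximal regularity gives $z\in H^1(0,1;L^2)\cap L^2(0,1;D(A))$. The same holds for $q_s$, which solves the costate equation with source $z_s$ and terminal value $-z(1)\in H^1(\Omega)$. Thus $Aq=z+q_s\in L^2(0,1;D(A))$. Since $z_s+Az=-v$, we obtain
$$q_{ss}=A^2q+v .\tag{3.5}$$

### 3.2. The sign of the excess

The second half of the next proof uses the energy method for finite-time extinction; see [ADS02].

**Lemma 3.1.** *If $\theta\ge\lambda\ge40$, then $0\le\mathcal E(\theta)\le(3\lambda)^{-1/2}$. If moreover $\mathcal E(\theta)=0$, then $w_\theta(1)\equiv1$.*

*Proof.* The state $\min(\lambda s,1)$ is admissible, so $\|z\|_{\mathcal H}^2\le1/(3\lambda)$. Squaring the costate equation and using Duhamel's formula give, respectively,
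$$\|q_s\|^2_{\mathcal H}+\|Aq\|_{\mathcal H}^2+\|q_x(0)\|^2\le\frac1{3\lambda},\qquad\sup_s\|q(s)\|^2\le\frac1{3\lambda}.\tag{3.6}$$

By (3.4), we have $vq=\theta q_+$ and $vq_s=\theta\,\partial_s(q_+)$ a.e. Testing (3.5) with $q_s$ shows that
$$\|q_s\|^2-\|Aq\|^2-2\int_\Omega\theta q_+\,dx$$
is independent of $s$. Its value at $s=1$ is $\|z(1)\|^2$. Therefore $\|z(1)\|\le\|q_s(s)\|$ for all $s$, and (3.6) gives $|\mathcal E(\theta)|\le\|z(1)\|\le(3\lambda)^{-1/2}$.

It remains to show that $\mathcal E(\theta)\le0$ implies $z(1)=0$. The mean $\bar z$ is nonincreasing, and $\bar z(1)=-\mathcal E(\theta)\ge0$. Hence $\bar q(s)=\int_s^1\bar z\ge0$, which means that $2\int q_+\ge\|q\|_1$. For $\Phi=\|q\|^2$, equation (3.5) then yields
$$\Phi''=2\|q_s\|^2+2\|Aq\|^2+2\int_\Omega\theta q_+\,dx\ \ge\ \|Aq\|^2+\lambda\|q\|_1 .$$
We have $\|q\|_\infty\le\|q\|_1+\|Aq\|$. Since $\|q\|_1\le1$, we also have $\|q\|_1\le\|q\|_1^{1/2}\le(\Phi'')^{1/2}$. Thus
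$$\Phi\le\|q\|_1\|q\|_\infty\le2\lambda^{-1}(\Phi'')^{3/2}.$$

Now $\Phi$ is convex and $\Phi(1)=\Phi'(1)=0$, so $\Phi'\le0$. Multiplying $\Phi''\ge(\lambda\Phi/2)^{2/3}$ by $-\Phi'$ and integrating over $(s,1)$, we get
$$-\Phi'\ge(\lambda/2)^{1/3}\Phi^{5/6}.$$
If $\Phi$ were positive on $[0,1)$, this would give $\Phi(0)\ge\lambda^2/(4\cdot6^6)$. By (3.6) we would then have $\lambda^3\le62208<40^3$, which is false. So $q$ vanishes on some interval $[s_0,1]$ with $s_0<1$, and so does $z$. ∎

We next show that the target is not always reached exactly. Testing against special solutions is a familiar way to find obstructions to controllability with nonnegative controls [LTZ17]. Here we apply it to the fourth-order equation (3.5).

**Lemma 3.2.** *Let $\lambda\ge40$ and $\theta_n=\lambda\chi_{(0,1/2)}+n\chi_{(1/2,1)}$. Then $\mathcal E(\theta_n)>0$ for all large $n$.*

*Proof.* Suppose not. By Lemma 3.1, along a subsequence,
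$$w_n(1)\equiv1,\qquad\iint v_n=1,\qquad q_n(1)=\partial_sq_n(1)=0 .$$
We may assume that $v_n\,ds\,dx$ converges weakly to a probability measure $\mathfrak v$ on $[0,1]^2$.

By (3.6), $q_n$ is bounded in $H^1(0,1;L^2)\cap L^2(0,1;H^2)$, which embeds compactly in $C([0,1]^2)$. Moreover,
$$n\iint_{x>1/2}(q_n)_+\le\iint v_nq_n\le C .$$
By equicontinuity,
$$(q_n)_+\to0\quad\text{uniformly on }[0,1]\times[\tfrac12,1].\tag{3.7}$$

For $k>\pi$, put $x_k=1-\pi/(2k)>1/2$ and
$$g(x)=\begin{cases}\cosh kx,&x\le x_k,\\B_1\cosh k(1-x)+B_2\cos k(1-x),&x\ge x_k,\end{cases}$$
where
$$B_1=\frac{\cosh kx_k}{\cosh(\pi/2)},\qquad B_2=\sinh kx_k+B_1\sinh(\pi/2).$$
A direct computation shows that $g\in C^2$, that $1\le g\le3\cosh k$, and that $g'=g'''=0$ at both endpoints. Away from $x_k$ we have $g''''=k^4g$, and $g'''$ jumps by $-2k^3B_2$ at $x_k$.

By (3.5), the function $\gamma_n(s)=\int q_ng\,dx$ therefore satisfies
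$$\gamma_n''=k^4\gamma_n+\int_\Omega v_ng\,dx-2k^3B_2\,q_n(s,x_k),\qquad\gamma_n(1)=\gamma_n'(1)=0 .$$
Solving this equation and using (3.6), we find
$$\int_0^1\frac{\sinh k^2s}{k^2}\Big(\int_\Omega v_ng\,dx-2k^3B_2\,q_n(s,x_k)\Big)ds=\gamma_n(0)\le3\cosh k .$$
Let $n\to\infty$ with $k$ fixed. By (3.7),
$$\int\sinh(k^2s)\,d\mathfrak v\le3k^2\cosh k .$$
Letting $k\to\infty$ shows that $\mathfrak v$ is carried by $\{s=0\}$. Since $v_n\le\lambda$ for $x<1/2$, it is carried by $\{0\}\times[\frac12,1]$.

On the other hand, $w_n(1)\equiv1$ implies
$$\iint v_n\,e^{j^2\pi^2s}\cos(j\pi x)\,dx\,ds=0\qquad\text{for all }j\ge1 .$$
In the limit, $\int\cos(j\pi x)\,d\mathfrak v=0$ for all $j\geq1$. The $x$-marginal of $\mathfrak v$ is thus Lebesgue measure on $[0,1]$, a contradiction. ∎

### 3.3. Density of the response curves

**Proposition 3.1.** *Let $I=[\alpha_1,1]$ with $0<\alpha_1<1$. The finite sums*
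$$\alpha\mapsto\sum_ic_i\,\mathcal E(\alpha\theta_i),$$
*where $c_i>0$ and the $\theta_i$ are profiles, are dense in $C(I)$.*

*Proof.* These sums form a convex cone. If it is not dense, the Hahn-Banach theorem gives a nonzero signed measure $\sigma$ on $I$ such that
$$\int_I\mathcal E(\alpha\theta)\,d\sigma(\alpha)\le0\quad\text{for every profile }\theta .\tag{3.8}$$
By (3.2), the continuous function $\Psi(\lambda)=\int_I(1-\lambda\alpha)_+\,d\sigma(\alpha)$ is then nonnegative.

Fix $\lambda_*\in(0,1/\alpha_1]$. By Lemma 3.2, there is a profile $\theta\ge40/\alpha_1$ with $\mathcal E(\theta/\lambda_*)>0$. For $\alpha\in I$, the substitution $\lambda=1/(t\alpha)$ gives
$$\int_1^\infty\mathcal E(t\alpha\theta)\Big(1-\frac1t\Big)\frac{dt}t=\int_0^{1/\alpha_1}(1-\lambda\alpha)_+\,\mathcal E(\theta/\lambda)\,\frac{d\lambda}\lambda .$$
By Lemma 3.1, both integrals converge absolutely, uniformly in $\alpha\in I$. Integrating against $\sigma$ and using (3.8), we obtain
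$$\int_0^{1/\alpha_1}\Psi(\lambda)\,\mathcal E(\theta/\lambda)\,\frac{d\lambda}\lambda\le0 .$$
The integrand is continuous, and it is nonnegative because $\theta/\lambda\ge40$. It therefore vanishes, and $\Psi(\lambda_*)=0$.

As $\lambda_*$ was arbitrary, $\int_I(b-\alpha)_+\,d\sigma(\alpha)=0$ for all $b\ge\alpha_1$. This also holds trivially for $b<\alpha_1$. Differentiating twice in $b$ gives $\sigma=0$, a contradiction. ∎

## 4. Habitats with prescribed outcomes

All sites have the same length and the same cap, so the local release capacity is proportional to the local density of the habitat. This allows any family of profiles to be built into $\Lambda$. The precise statement is proved in Appendix A.

**Proposition 4.1.** *Let $\theta_1,\dots,\theta_N$ be profiles, with weights $c_i>0$ such that*
$$\sum_ic_i=1,\qquad\sum_ic_i\bar\theta_i=M/X_+ .\tag{4.1}$$
*There is $m>r$ such that, for every $D>0$, there are habitats with $\mu_n\rightharpoonup r$ and durations $h_n\to0$ with the following properties. Take any $\epsilon_n,\kappa_n\in(0,h_n^3]$, any $\rho_{\epsilon_n}$, and any fractions $\alpha_n\to\alpha\in[0,1]$.*

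*(a) For large $n$, the choice $\tau=T-h_n$ defines a scenario, and $P_c\to0$.*

*(b) For any optimal controls,*
$$y_n(T)\rightharpoonup X(\alpha):=X_+\Big(1+\sum_ic_i\,\mathcal E(\alpha\theta_i)\Big).$$

*(c) For any one-mode controls, $y_n(T)\rightharpoonup\min(\alpha M,X_+)$.*

*Proof of Theorem 2.1.* Let $I=[\alpha_0/2,1]$. The compact sets $S$ and $I\setminus O$ are disjoint. By Proposition 3.1, there is a sum
$$H(\alpha)=\sum_ib_i\,\mathcal E(\alpha\theta_i),\qquad b_i>0,$$
that is positive on $S$ and negative on $I\setminus O$. We normalize it so that $\sum b_i=1$.

For small $\eta>0$, we apply Proposition 4.1 to the following family:

- the profiles $\theta_i$, with weights $\eta b_i$;
- the zero profile, with weight $1-X_-/X_+$;
- a constant profile $\lambda$, with weight $c_*=X_-/X_+-\eta$.

The weights add up to $1$, and the second condition in (4.1) determines $\lambda$. As $\eta\to0$ we have $\lambda\to1/\alpha_0$. We may thus fix $\eta$ so that $\lambda\min S\ge1$. By (3.2),
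$$X(\alpha)=X_-+X_+\big(\eta H(\alpha)-c_*(1-\lambda\alpha)_+\big).$$
Hence $X>X_-$ on $S$ and $X<X_-$ on $I\setminus O$. For $\alpha\le\alpha_0/2$, the bound $1+\mathcal E(\theta)\le\bar\theta$ gives $X(\alpha)\le\alpha M<X_-$. Finally, $\min(\alpha M,X_+)>X_-$ on $[\min S,1]$.

We claim that the $n$-th habitat, with $h=h_n$, has the required properties for all large $n$. Otherwise one of the conclusions fails along a subsequence, for some $\epsilon_n$, $\rho_{\epsilon_n}$, $\kappa_n$, $\alpha_n$ and some controls. The sets $S$, $[0,1]\setminus O$ and $[\min S,1]$ are compact, so we may assume that $\alpha_n$ converges in the relevant one. Proposition 4.1 and Lemma 2.1(iii) then give a contradiction. ∎

## Appendix A. From the heat equation to the KPPH model: proof of Proposition 4.1

**Step 1: The habitat.** Let $L=n\sum_i\lfloor nc_i\rfloor\sim n^2$ and $h=1/(DL^2)$. Divide $\Omega$ into $n$ equal periods. Divide each period into $N$ consecutive blocks, the $i$-th consisting of $\lfloor nc_i\rfloor$ cells of length $1/L$.

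On the successive cells of the $i$-th block, let $\Theta$ be alternately $\theta_i$ and its mirror image, rescaled to the cell. Then $\Theta$ is $1/n$-periodic, $\Theta\le B:=\max_i\|\theta_i\|_\infty$, and $\bar\Theta\to M/X_+$.

Split $\Omega$ into $K=n^3$ consecutive intervals $I_j$ with $\int_{I_j}\Theta=\bar\Theta/K$. Each has length at least $\bar\Theta/(BK)$. Fix $m>rBX_+/M$, and note that this bound is at least $r$ by (4.1). For large $n$ we can choose intervals $\Lambda_j\subset I_j$ of length $r/(mK)$.

The primitives of $\mu/r$ and $\Theta/\bar\Theta$ differ by at most $1/K$, and the latter differs from $x$ by at most $1/n$. Hence $\mu\rightharpoonup r$, and Lemma 2.1 applies.

**Step 2: The warning time.** Lemma 2.1 gives $\delta'<\delta_1$, $\delta>\delta_2$ and $T<\infty$ for large $n$. We have
$$\frac d{dt}\bar y^0\ge-C,\qquad\bar y^0(0)\ge r/\nu,\qquad\bar y^0(T)\le\epsilon/\underline\phi .$$
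Thus $T\ge c$, so that $\tau=T-h>0$, and $P_c\le Ch$.

Since $y^0_t\le Dy^0_{xx}+my^0$, Lemma 2.1(ii) and the $L^1$–$L^\infty$ estimate for the heat equation give
$$ch/2\le\max y^0(T-h/2)\le Ch^{-1/2}P_c .$$
So $P_c\ge ch^{3/2}>\epsilon/\underline\phi$ for large $n$. This proves (a).

**Step 3: Reduction to the model problem.** Put $s=(t-\tau)/h$, $w=y/X_+$ and $v=hu/X_+$. The admissible controls $v$ are uniformly bounded. By (2.2) and Step 2,
$$w_s=L^{-2}w_{xx}+v+O(h),\qquad\|w(0)\|\to0,\tag{A.1}$$
where the error term is measured in $L^\infty$.

Let $\mathcal Gv$ be the solution of $w_s=L^{-2}w_{xx}+v$ with $w(0)=0$. Since $p\to X_+$ and $\kappa/h^2\to0$, we have, uniformly over admissible controls,
$$\|w-\mathcal Gv\|_{\mathcal H}\to0,\qquad\frac{2J(u)}{hX_+^2}=\|w-1\|_{\mathcal H}^2+o(1).\tag{A.2}$$

Let $\hat\alpha=\alpha_nM/(X_+\bar\Theta)$, so that $\hat\alpha\to\alpha$. The cap on $v$ reads $\int_{I_j}v\,dx\le\hat\alpha\int_{I_j}\Theta\,dx$. Hence to each admissible $v$ there corresponds a function $\hat v$ with
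$$0\le\hat v\le\hat\alpha\Theta,\qquad\int_{I_j}\hat v\,dx=\int_{I_j}v\,dx\quad\text{for all }j,$$
and conversely. The spatial primitive of $v-\hat v$ vanishes at both ends of $\Omega$ and is bounded by $C/K$. The energy estimate gives
$$\|\mathcal Gv-\mathcal G\hat v\|_{\mathcal H}\le CL/K\to0 .\tag{A.3}$$

Let $\mathcal G^\flat$ be defined like $\mathcal G$, but with Neumann conditions at the ends of each of the $nN$ blocks. On each block, $e=\mathcal G\hat v-\mathcal G^\flat\hat v$ solves $e_s=L^{-2}e_{xx}$ and satisfies $|e|\le C$. At the ends of the blocks,
$$|e_x|=|(\mathcal G\hat v)_x|\le CL,$$
by the bound $\|\partial_xe^{t\partial_x^2}f\|_\infty\le Ct^{-1/2}\|f\|_\infty$. Integrating by parts on each block, we find
$$\frac d{ds}\|e\|^2\le CnN/L\to0 .\tag{A.4}$$

By (A.2)–(A.4), the Hausdorff distance in $\mathcal H$ between the set of admissible states $w$ and the closed convex set
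$$\mathcal W_n=\{\mathcal G^\flat\hat v:\ 0\le\hat v\le\hat\alpha\Theta\}$$
tends to zero. Let $W_n$ be the projection of $1$ onto $\mathcal W_n$. By (A.2) and (3.3), any optimal states $w_n$ satisfy $\|w_n-W_n\|_{\mathcal H}\to0$.

**Step 4: The terminal state.** The state equation, the costate equation and the condition (3.4) are preserved by even reflection, and together they characterize the minimizer. On each cell of the $i$-th block, $W_n$ is therefore a rescaled copy of $w_{\hat\alpha\theta_i}$ or of its mirror image. In particular, $W_n$ is bounded and $1/n$-periodic, and $\bar W_n\to\sum_ic_i\bar w_{\alpha\theta_i}$.

For $\psi=\cos(j\pi x)$ with $j\ge0$, it follows that
$$\int_\Omega w_n(s)\psi\,dx\ \longrightarrow\ \bar\psi\sum_ic_i\bar w_{\alpha\theta_i}(s)\quad\text{in }L^2(0,1).$$
By (A.1), the functions on the left are equi-Lipschitz in $s$. The convergence is thus uniform, and taking $s=1$ proves (b).

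**Step 5: One-mode controls.** The one-mode amplitude $\xi$ is nonnegative and bounded, and $e_1\to1$ uniformly. Hence
$$\xi/X_+=\int_0^s\bar v+o(1)$$
uniformly over admissible controls. Here $\bar v$ can be any function with values in $[0,\alpha_nM/X_+]$. By (3.3) and equicontinuity, one-mode controls satisfy
$$\int_0^s\bar v\to\min(s\alpha M/X_+,1)\quad\text{uniformly in }s .$$

By the Pontryagin maximum principle (see [CL20, Sec. 3.2]), the value of such a control on $\Lambda_j$ is the mean of $e_1$ over $\Lambda_j$, multiplied by a factor independent of $j$ and truncated to the admissible interval. The values on any two sites therefore differ by a factor of at most $1/\underline\phi\to1$. This means that $v=\bar v(s)\mu/r+o(1)$ uniformly. Testing (A.1) with $\psi$ and using $\mu\rightharpoonup r$ gives (c). ∎

## Appendix B. Existence of a critical fraction: proof of Theorem 2.2

We argue by contradiction. Consider scenarios with $P_c\le P$, $D\to\infty$ and $d:=Dh\to\infty$, where $h=T-\tau$. Let $u$ and $\tilde u$ be optimal for $\alpha\le\tilde\alpha$, and suppose that $u$ rescues the population while $\tilde u$ does not. Since $\epsilon<P$, the sequence is nearly homogeneous. We pass to subsequences freely, and a star denotes the limit of a parameter.

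If $\varphi_s=d\varphi_{xx}+f$, then for $\ell\in\{1,\infty\}$,
$$\|\varphi(s)-\bar\varphi(s)\|_\ell\le Ce^{-ds}\|\varphi(0)-\bar\varphi(0)\|_\ell+C\int_0^se^{-d(s-s')}\|f(s')\|_\ell\,ds' .\tag{B.1}$$

**Step 1: The limiting ODE.** We have $\|p_0''\|_\infty\le C/D$. By (B.1) in the original time variable, the spatial oscillation of $y^0$ is at most $C/D$. Lemma 2.1(ii) then shows that $h$ is bounded and that
$$y^0(t)\ge\epsilon+c(T-t)-C/D .$$
Put $s=(t-\tau)/h$, $v=hu$ and $k=\kappa/h^2$. By (2.2), every admissible state satisfies
$$y>\epsilon\quad\text{for }s\le1-C/d .\tag{B.2}$$
The problem becomes
$$y_s=dy_{xx}+h\big(\mu y-\nu y^2-\delta\rho_\epsilon(y)\big)+v,\qquad0\le v\le\alpha M/|\Lambda|,$$
with cost $\frac12\|y-p\|^2_{\mathcal H}+\frac k2\|v\|^2_{\mathcal H}$.

Let $F(X)=rX-\nu X^2-\delta$, which is negative. By (B.1) and (B.2), whenever $\bar v\rightharpoonup V$, the states converge uniformly to the solution of
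$$\dot X=h_*F(X)+V,\qquad X(0)=\lim P_c<X_- .\tag{B.3}$$
Denote by $X$, $\tilde X$ and $X^0$ the limits for $u$, $\tilde u$ and the zero control. Then $X^0(1)=\epsilon_*$, and Lemma 2.1(iii) gives
$$\tilde X(1)\le X_-\le X(1).\tag{B.4}$$
In particular $V\ne0$. It follows that $\alpha_*>0$ and, since the optimal costs are bounded, that $k_*<\infty$.

We also have $\tilde V\neq0$. Indeed, for small fixed $\sigma>0$, the control $v=\sigma\chi_\Lambda$ is admissible for large $n$. Since $X^0<X_+$, it lowers the limiting tracking cost by at least $c\sigma$, at a price $O(\sigma^2)$. So $\tilde V=0$ would contradict the optimality of $\tilde u$.

Thus $X(1)$ and $\tilde X(1)$ both exceed $\epsilon_*$. Together with (B.2), this shows that for large $n$,
$$y,\tilde y>\epsilon\ \text{ for }0\le s\le1,\qquad y,\tilde y\ge\epsilon+c\ \text{ at }s=1 .\tag{B.5}$$

**Step 2: The optimality system.** Let $\Pi$ replace a function by its mean on each $\Lambda_j$, and by zero outside $\Lambda$. Let $[\,\cdot\,]_\alpha$ denote truncation to $[0,\alpha M/|\Lambda|]$. By (B.5), the first-order optimality conditions (see [Trö10, Chap. 5]) read
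$$-q_s=dq_{xx}+h(\mu-2\nu y)q+p-y,\qquad q(1)=0,\qquad v=[\Pi q/k]_\alpha ,$$
and similarly for $\tilde q$. By (B.1), $q$ converges uniformly to the solution of
$$-\dot Q=h_*F'(X)Q+X_+-X,\qquad Q(1)=0 .$$

We claim that $Q\ge0$. Suppose that $(s_1,s_2)$ is a component of $\{s\in(0,1):Q(s)<0\}$. On this interval $V=0$, so $X$ is nonincreasing. Since $Q(s_2)=0$, the value $Q(s)$ is an integral of $X_+-X$ over $(s,s_2)$ with a positive weight. Thus $X>X_+$ somewhere in each interval $(s,s_2)$, and hence throughout $(s_1,s_2)$. Then $Q(s_1)<0$, which forces $s_1=0$. This contradicts $X(0)<X_+$.

Set $\eta=\tilde y-y$ and $\zeta=\tilde q-q$. Subtracting the two optimality systems gives
$$\begin{aligned}\eta_s&=d\eta_{xx}+c_1\eta+b\,\Pi\zeta+f,&\eta(0)&=0,\\-\zeta_s&=d\zeta_{xx}+c_2\zeta-c_3\eta,&\zeta(1)&=0 .\end{aligned}\tag{B.6}$$
The coefficients
$$c_1=h(\mu-\nu(y+\tilde y)),\qquad c_2=h(\mu-2\nu\tilde y),\qquad c_3=1+2h\nu q$$
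are bounded, and $c_3\ge0$ for large $n$ by the claim. The source is
$$f=[\Pi q/k]_{\tilde\alpha}-[\Pi q/k]_\alpha\ge0 .$$
The function $b$, with values in $[0,1/k]$, is defined by
$$b\,\Pi\zeta=[\Pi\tilde q/k]_{\tilde\alpha}-[\Pi q/k]_{\tilde\alpha},$$
with $b=0$ where $\Pi\zeta=0$.

**Step 3: A bound on $b$ that is uniform in $\kappa$.** We claim that
$$\int_0^1\|b(s)\|_\infty\,ds\le C .\tag{B.7}$$
This is clear if $k_*>0$, so assume $k_*=0$. Comparison with controls that are uniform on $\Lambda$ shows that $X$ minimizes $\int_0^1(X-X_+)^2ds$ among the solutions of (B.3) with $0\le V\le\alpha_*M$.

Let $Z$ be the solution for $V\equiv\alpha_*M$. It is monotone in $s$ and dominates all the others. The function $\min(Z,X_+)$ is admissible, because $0\le-h_*F(X_+)\le\alpha_*M$ if $Z$ reaches $X_+$. Hence $X=\min(Z,X_+)$.

Likewise $\tilde X=\min(\tilde Z,X_+)$, with $\tilde Z\ge Z$. The function $\tilde X$ is monotone, and both its endpoint values are at most $X_-$ by (B.3) and (B.4). Therefore $X\le\tilde X\le X_-$.

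It follows that $p-y\ge c$ and $p-\tilde y\ge c$. The maximum principle then gives $q,\tilde q\ge c(1-s)$. For $1-s\ge Ck$, both truncations in the definition of $b$ are saturated on $\Lambda$, so $b=0$ there. This proves (B.7).

**Step 4: The sign of the terminal mean.** Let
$$\mathcal F=\iint f\,dx\,ds,\qquad\mathcal N=\mathcal F+\sup_s\|\eta(s)\|_1+\sup_s\|\zeta(s)\|_1 .$$
By (B.1), (B.6) and (B.7),
$$\int_0^1\|\eta-\bar\eta\|_1\,ds+\sup_s\|\zeta-\bar\zeta\|_1\le C\mathcal N/d .\tag{B.8}$$
Taking means in (B.6), we obtain
$$\dot{\bar\eta}=\bar c_1\bar\eta+\bar b\,\bar\zeta+\bar f+\omega_1,\qquad-\dot{\bar\zeta}=\bar c_2\bar\zeta-\bar c_3\bar\eta+\omega_2,$$
where $\|\omega_i\|_{L^1(0,1)}\le C\mathcal N/d$.

We decouple these equations by the classical Riccati substitution [Lio71], used here forward in time. Let
$$\dot R=\bar b+(\bar c_1+\bar c_2)R-\bar c_3R^2,\qquad R(0)=0 .$$
Since $\bar b,\bar c_3\ge0$, the bound (B.7) gives $0\le R\le C$ on $[0,1]$. The function $e=\bar\eta-R\bar\zeta$ satisfies
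$$\dot e=(\bar c_1-\bar c_3R)e+\bar f+\omega_1+R\omega_2,\qquad e(0)=0,\qquad e(1)=\bar\eta(1).$$
As $f\geq0$, it follows that
$$\sup_s|e|\le C(\mathcal F+\mathcal N/d),\qquad\bar\eta(1)\ge c\mathcal F-C\mathcal N/d .$$

Insert $\bar\eta=e+R\bar\zeta$ into the equation for $\bar\zeta$. Gronwall's lemma and (B.8) give $\sup_s\|\zeta\|_1\le C(\mathcal F+\mathcal N/d)$. The first equation of (B.6), together with (B.7), gives the same bound for $\sup_s\|\eta\|_1$. For large $d$ we conclude that $\mathcal N\le C\mathcal F$, and hence
$$\bar\eta(1)\ge c\,\|\eta(1)\|_1 .\tag{B.9}$$

**Step 5: The two solutions become ordered.** We return to the original time variable and put $t_n=D^{-1/2}$. By (B.5), both solutions stay above $\epsilon$ on $[T,T+t_n]$. On this interval,
$$\eta_t=D\eta_{xx}+(\mu-\nu(y+\tilde y))\eta .$$
The kernel of this evolution lies between $e^{-Ct_n}$ and $e^{Ct_n}$ times the Neumann heat kernel at time $Dt_n\to\infty$. It therefore tends uniformly to $1$. By (B.9), for large $n$,
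$$\eta(T+t_n,x)\ge\bar\eta(T)-o(1)\|\eta(T)\|_1\ge0\qquad\text{for all }x\in\Omega .$$

From time $T+t_n$ on, $\tilde y$ thus lies between $y$ and the solution issued from a large constant. Both converge to $p$. So $\tilde u$ rescues the population, which is the desired contradiction.

The last assertion of the theorem follows by taking for $\underline\alpha$ the infimum of the fractions for which some optimal control rescues the population, or $1$ if there is none. ∎
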